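# The Symmetric Traveling Salesman Polytope: A Short Proof for the Path, Wheelbarrow, and Bicycle Facets

Claude

*Autonomous unpublished manuscript*

Naddef and Rinaldi proved that the *path*, *wheelbarrow*, and *bicycle* inequalities, with an odd number $k\ge 3$ of teeth, define facets of the symmetric traveling salesman polytope STSP($n$). Their proof passes through the graphical relaxation and a series of transfer and lifting theorems. We give a direct, self-contained proof that uses two explicit families of tours. With the help of one substitution lemma we also recover the generalizations they obtained: zero-lifting, edge cloning in teeth with two nodes, and repeated 2-sums of regular inequalities along path edges whose ends match in parity.

*Key words*: traveling salesman problem; Hamiltonian cycle; polytope; facet; path inequality

*MSC subject classification*: Primary: 90C57; secondary: 52B12

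**1. Introduction.** Cutting plane codes for the traveling salesman problem rest on a few families of facets of STSP($n$), the convex hull of the Hamiltonian cycles of the complete graph on $n$ nodes. These inequalities are usually easy to describe, but the proofs that they define facets tend to be long.

The path, wheelbarrow, and bicycle inequalities (PWB inequalities) are a case in point. They were introduced by Cornuéjols et al. [1], who showed that they define facets of the graphical relaxation. They contain the comb inequalities of Grötschel and Padberg [4], and they are strong both in theory (Goemans [3]) and in computation (Naddef and Thienel [11]). Naddef and Rinaldi [10, Theorems 3.3, 4.2, and 5.3] proved the following result. The three families are defined in §§2–5.

THEOREM 1.1. *The following inequalities define facets of* STSP($n$):

(a) *the PWB inequalities, with any odd number $k\ge3$ of teeth;*

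(b) *the extended PWB inequalities, obtained by cloning teeth that have two nodes;*

(c) *the regular parity PWB-tree inequalities.*

*In each case every node may be replaced by an arbitrary nonempty set of nodes.*

As explained in [10], (b) covers the facet-defining chain inequalities of Padberg and Hong [13]. Part (c) covers those clique tree inequalities of Grötschel and Pulleyblank [5] that leave some node outside all handles and teeth.

The proof of (a) in [10] builds a basis of closed walks for the bicycle inequality and converts it into a basis of Hamiltonian cycles. It then applies a node lifting theorem twice, and finally a zero-lifting theorem. The conversion and lifting theorems come from Naddef and Rinaldi [9], and validity comes from [1]. Parts (b) and (c) need further theorems from [8, 9]. In related work, Naddef and Wild [12] give another proof for combs, and Maurras and Nguyen [6] compose combs into larger facets. Queyranne and Wang [15] treat path, wheelbarrow, and chain inequalities on the asymmetric polytope.

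Our proof uses none of these results. It builds no basis, and it treats paths, wheelbarrows, and bicycles together. Its main step is to cut a tooth into an upper and a lower part and to move the cut one node at a time. This gives a single identity, (4) below, from which the essential coefficients can be read. Part (a) is complete at the end of §3.

Several ingredients are borrowed. Conditions (S1) and (S2) below are the tight triangularity and the connectedness of $\delta(v)$ of [9], and our near-tours express the critical nodes of that paper. Lemma 3.2 is a form of its zero-lifting theorem; see also Queyranne and Wang [14]. Our tight tours are close relatives of the tight walks in [1, 10]. Validity is proved by the familiar parity count; compare Fleischmann [2] and Naddef and Pochet [7]. The contribution lies in the way the coefficients are determined, in §2 and again in §5.

We work in the complete graph on a node set $V$, with $|V|\ge 6$. We write $(c,c_0)$ for the inequality $\sum_e c(e)\xi_e\ge c_0$, and call $c(F)=\sum_{e\in F}c(e)$ the *length* of a multiset $F$ of edges. The vector $c$ is always a *metric*: it is nonnegative and satisfies the triangle inequality, with zero lengths allowed.

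A *tour* is a Hamiltonian cycle. A *near-tour missing $v$* is a cycle through all nodes except $v$. A *walk* is a connected spanning multigraph with even degrees. We can *shortcut* a walk by following an Euler tour and keeping one visit to each node. This yields a tour that is no longer, and any prescribed edge can be retained. Hence an inequality valid for tours is valid for walks. Tours and walks of length $c_0$ are *tight*.

For a vector $f$ on the edges and distinct nodes $v,x,y$, the cost of inserting $v$ into the edge $xy$ is
$$d_f(v;x,y)=f(xv)+f(vy)-f(xy).$$
Note that
$$d_f(v;x,y)+d_f(x;v,y)=2f(xv).\tag{1}$$
We say that $v$ is *between* $x$ and $y$ if $d_c(v;x,y)=0$.

An *equation* is a vector $f$ that takes the same value, denoted by $f_0$, on all tight tours. A *degree vector* has the form $xy\mapsto\lambda(x)+\lambda(y)$. It is constant on all tours, and adding it to $f$ raises each $d_f(v;\cdot,\cdot)$ by $2\lambda(v)$. The *link* $L(v)$ is the graph on $V-v$ in which $x$ and $y$ are adjacent if some tight tour contains both $xv$ and $vy$.

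DEFINITION 1.1. A valid inequality $(c,c_0)$, with $c$ a nonzero metric, is *strong* if:

(S1) every node is between two other nodes;

(S2) every link is connected;

(S3) every equation is the sum of a multiple of $c$ and a degree vector.

LEMMA 1.1. (a) *A strong inequality is facet-defining, and every edge lies in one of its tight tours.*

(b) *For any valid $(c,c_0)$, if $v$ is between $x$ and $y$ and the edge $xy$ lies in a tight tour, then $x$ and $y$ are adjacent in $L(v)$.*

PROOF. (a) Each edge $xv$ lies in a tight tour because $x$ is not isolated in $L(v)$. By (S3), the face has codimension at most one. Suppose that all tours were tight. Any two edges avoiding $v$ lie on a common near-tour missing $v$, so $d_c(v;x,y)$ would not depend on $x,y$. It would vanish by (S1), and (1) would give $c=0$.

(b) Remove $v$ from its place in the tour and insert it into $xy$. The length does not increase. □

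In §2 we show that the simple PWB inequalities are strong. Sections 3, 4, and 5 carry this property through zero-lifting, cloning, and composition, respectively.

**2. The simple PWB inequalities.**

DEFINITION 2.1. Let $k\ge3$ be odd. The set $V$ consists of disjoint *teeth* $T_i=\{u^i_1,\dots,u^i_{n_i}\}$, with $n_i\ge2$ for $i=1,\dots,k$, and of two optional nodes $Y$ and $Z$. Put $\eta_i=1/(n_i-1)$ and define the *heights*
$$t(u^i_j)=(j-1)\eta_i,\qquad t(Y)=0,\qquad t(Z)=1.$$
The *simple PWB inequality* is given by
$$c(xy)=|t(x)-t(y)|+\sum_{i:\ |T_i\cap\{x,y\}|=1}\eta_i,\qquad c_0=k+1+2\sum_{i=1}^k\eta_i.\tag{2}$$
It is a *path*, *wheelbarrow*, or *bicycle* inequality if both, one, or none of $Y,Z$ are present.

This is [10, Definition 2.5], and $c$ is clearly a metric. Write $a_i=u^i_1$ and $b_i=u^i_{n_i}$. Nodes of height 0 are *top* nodes and nodes of height 1 are *bottom* nodes; thus $t$ grows downward. The reflection $t\mapsto1-t$ maps the family to itself.

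The *travel* of a closed route is the sum of $|t(x)-t(y)|$ over its edges. If the route enters $T_i$ exactly $p_i$ times, then
$$\text{length}=\text{travel}+2\sum_i\eta_ip_i.\tag{3}$$
In particular, a walk that has travel $k+1$ and enters each tooth once has length $c_0$.

**2.1. Validity.**

LEMMA 2.1. *Every tour has length at least $c_0$.*

PROOF. Fix a tour, and let $\tau\in(0,1)$ not be the height of a node. Let $\nu(\tau)$ count the edges of the tour that cross level $\tau$, so that the travel is $\int_0^1\nu$. Put $\mu_i(\tau)=1$ if none of these edges lies inside $T_i$, and $\mu_i(\tau)=0$ otherwise. Then $\nu\ge k-\sum_i\mu_i$. Since $\nu$ is even and $k$ is odd, it follows that
$$\nu\ge k+1-2\sum_i\mu_i.$$
The tour meets $T_i$ in $p_i$ paths. So at most $p_i-1$ of the gaps between consecutive nodes of $T_i$ are crossed by none of these paths, and $\int_0^1\mu_i\le(p_i-1)\eta_i$. Integrate and apply (3). □

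**2.2. The short edges.** The following edges are called *short*:

- the edges joining two top nodes or two bottom nodes;
- the edges $u^i_ju^i_l$ with $|j-l|\le2$;
- the edges from $u^i_2$ to a top node, and from $u^i_{n_i-1}$ to a bottom node.

Fix a tooth $T_i$ and put $m=n_i$. A *frame* is a cycle $R$ on $V\setminus T_i$ that runs through the other $k-1$ teeth in order, alternately downward and upward. If present, $Y$ is placed between two consecutive top nodes, and $Z$ between two consecutive bottom nodes. For any $r\ne i$, a frame can be chosen to contain $a_rY$ if $Y$ is present, and any prescribed edge $a_ra_l$ with $l\ne i,r$ otherwise. The same holds at the bottom.

Choose an edge $ww'$ of $R$ between top nodes and an edge $zz'$ of $R$ between bottom nodes, and set
$$(v_{-1},v_0,v_1,\dots,v_m,v_{m+1},v_{m+2})=(w',w,u^i_1,\dots,u^i_m,z,z').$$
For $0\le j\le m$, build a tour $R_j$ from $R$ as follows:

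- for $h=1,\dots,j$, insert $v_h$ into the edge $v_{h-2}v_{h-1}$;
- for $h=m,m-1,\dots,j+1$, insert $v_h$ into the edge $v_{h+1}v_{h+2}$.

Each insertion costs $2\eta_i$. Since $c(R)=k-1+2\sum_{r\ne i}\eta_r$ and $2m\eta_i=2+2\eta_i$, every $R_j$ is tight. These tours consist of short edges, and every short edge lies in one of them for a suitable tooth and frame.

For $1\le j\le m$, the tours $R_j$ and $R_{j-1}$ arise by inserting $v_j$ at two different places of the same near-tour, whose length is $c_0-2\eta_i$. Hence every equation $f$ satisfies
$$d_f(v_j;v_{j-2},v_{j-1})=d_f(v_j;v_{j+1},v_{j+2})\qquad(1\le j\le m).\tag{4}$$

LEMMA 2.2. *By subtracting a multiple of $c$ and a degree vector, any equation $f$ can be made to vanish on all short edges, with $f_0=0$.*

PROOF. For $j=2$, the right side of (4) is unchanged when $w$ and $w'$ are interchanged. Therefore
$$f(wu^i_2)-f(wa_i)=f(w'u^i_2)-f(w'a_i).$$
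The available edges $ww'$ connect all top nodes other than $a_i$, so $d_f(a_i;w,u^i_2)$ does not depend on $w$. By reflection, $d_f(b_i;u^i_{m-1},z)$ does not depend on $z$. We can therefore choose $\lambda$ on the teeth so that, for every tooth and every frame,
$$d_f(v_j;v_{j-1},v_{j+1})=0\qquad(1\le j\le m).\tag{5}$$

By (1) and (5), the left side of (4) equals $2f(v_{j-1}v_j)$ when $j\ge2$, and the right side equals $2f(v_jv_{j+1})$ when $j\le m-1$. So all edges $u^i_ju^i_{j+1}$ have a common value $g_i$, and both sides of (4) always equal $2g_i$. In particular,
$$d_f(a_i;w,w')=2g_i.$$

Given $i\ne r$, take $w'=Y$ if $Y$ is present, and a third node $a_l$ otherwise. Then $d_f(a_i;a_r,w')=2g_i$ and $d_f(a_r;a_i,w')=2g_r$. By (1),
$$f(a_ia_r)=g_i+g_r.$$
If $Y$ is present, the same two relations show that $f(Ya_i)-g_i$ does not depend on $i$. We choose $\lambda(Y)$ so that $f(Ya_i)=g_i$. Likewise, $f(b_ib_r)=g_i+g_r$, and we may take $f(Zb_i)=g_i$.

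Now evaluate $f$ on $R_j$:
$$f_0=f(R)+2n_ig_i=\sum_{r=1}^k(n_r+1)g_r+(n_i-1)g_i.$$
Thus $(n_i-1)g_i$ is a constant $\pi$, that is, $g_i=\pi\eta_i$. So $f=\pi c$ on all edges evaluated so far. Both $f$ and $c$ satisfy (5), so $f=\pi c$ on the other short edges too. After subtracting $\pi c$ we have $f_0=f(R_j)=0$. □

**2.3. The remaining edges.** Let $1\le p<n_i$, and let $q=p+2$ or $p+2<q\le n_i$. The path $P_i(p,q)$ visits $u^i_1,\dots,u^i_p$, then those of $u^i_q,u^i_{q+2},u^i_{q+4},\dots$ that exist, and then the rest of $T_i$ in order of decreasing index. It descends from $a_i$ to $b_i$ and then ascends to $u^i_{p+1}$. All its edges are short, except $u^i_pu^i_q$ when $q>p+2$.

For $x=u^i_{p+1}$, put $P(x)=P_i(p,p+2)$. For $x=Z$, let $P(x)$ run down $T_i$ and end at $Z$. By reflection, each $y\in(T_r-b_r)\cup\{Y\}$ has a path $P'(y)$ of short edges that starts at $y$, covers $T_r$, and ends at $b_r$.

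Let $xy$ be an edge that does not lie inside a tooth and does not join two top nodes or two bottom nodes. Name its ends so that $t(x)\ge t(y)$. Then $t(x)>0$ and $t(y)<1$, so $P(x)$ and $P'(y)$ can be formed in distinct teeth $T_i$ and $T_r$.

The tour $H(x,y)$ follows $P(x)$, the edge $xy$, and $P'(y)$. It then runs through the other $k-2$ teeth, alternately upward and downward, and returns to $a_i$. If $Y$ or $Z$ is present and has not been used, $Y$ is placed just before $a_i$, and $Z$ just after $b_r$. This tour enters each tooth once, and its travel is
$$(2-t(x))+(t(x)-t(y))+(1+t(y))+(k-2)=k+1.$$
So it is tight. All its edges other than $xy$ are short.

THEOREM 2.1. *The simple PWB inequalities are strong.*

PROOF. Let $f$ be an equation, reduced as in Lemma 2.2. The tours $H(x,y)$ show that $f$ vanishes on every edge not inside a tooth. For an edge $u^i_pu^i_q$ with $q>p+2$, take $H(u^i_{p+1},a_r)$ and replace $P(u^i_{p+1})$ by $P_i(p,q)$. The tour is still tight, and $f$ vanishes on all its other edges. Hence $f=0$, which proves (S3).

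Every edge has now been placed in a tight tour, so Lemma 1.1(b) applies. Up to reflection, there are three cases for (S1) and (S2).

*Case* (a). $v=u^i_j$ with $1<j<n_i$. Then $v$ is between $u^i_{j+1}$ and every $x\ne v$ with $t(x)\le t(v)$, including $u^i_{j-1}$. It is also between $u^i_{j-1}$ and every $x\neq v$ with $t(x)\ge t(v)$.

*Case* (b). $v=a_i$. Then $v$ is between each other top node and each other node of $T_i$. Every remaining node $x$ is adjacent to $u^i_2$ in $L(v)$, by the tour $H(x,a_i)$.

*Case* (c). $v=Y$. Then, for every $i$, $v$ is between $a_i$ and every node outside $T_i\cup\{Y\}$.

In each case $L(v)$ is connected. □

**3. The PWB inequalities.** To *zero-lift* a node $u$ is to add a node $u'$ with $c(uu')=0$ and $c(xu')=c(xu)$ for all other $x$, keeping $c_0$. A *PWB inequality* is obtained from a simple one by any sequence of zero-liftings.

REMARK 3.1. This agrees with the description in [10, Definitions 2.1–2.3] by nested handles of weights $\alpha_r$ and teeth of weights $\beta_i$. Put $A=\sum_r\alpha_r$, and let $A\,t(v)$ be the total weight of the handles that miss $v$. The handles then contribute $A|t(x)-t(y)|$ to the coefficient of $xy$. The conditions imposed there say that each tooth contains nodes of heights 0 and 1, that its consecutive heights differ by $\beta_i/A$, and that nodes outside the teeth have height 0 or 1. Division by $A$ gives a zero-lifting of (2).

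The next lemma serves for all three operations.

LEMMA 3.1. *Let $(c,c_0)$ be valid on $V$, and let the restriction of $c$ to a proper subset $U$, with right-hand side $c_0'$, be strong. Let $Q$ be a path from $u\in U$ to a node $q$, with node set $(V\setminus U)\cup\{u\}$, such that*
$$c(Q)+c(xq)-c(xu)\le c_0-c_0'\qquad\text{for all }x\in U-u.$$

(a) *If $f$ is an equation on $V$, then $f(xq)-f(xu)$ is the same for all $x\in U-u$, and $f$ restricts to an equation on $U$.*

(b) *For each $w\in U$, the set $U-w$ lies in one component of $L(w)$. This component contains $q$ if $w\ne u$, and the second node of $Q$ if $w=u$.*

PROOF. Take a tight tour on $U$, in which $u$ has neighbors $x$ and $x'$. Substituting $Q$ for $u$, in either direction, gives a tight tour on $V$. Comparing the two directions, we get
$$f(xq)-f(xu)=f(x'q)-f(x'u).$$
The link of $u$ on $U$ is connected, so this difference is a constant. The substitution therefore changes the value of $f$ by a constant, which proves (a).

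For $w\ne u$, the direction can be chosen so that $w$ keeps both its neighbors. If the tour contains $wu$, the other direction makes $q$ a neighbor of $w$ in place of $u$. For $w=u$, each $x\in U-u$ is adjacent in $L(u)$ to the second node of $Q$. □

LEMMA 3.2. *Zero-lifting preserves strength.*

PROOF. Let $V=U\cup\{u'\}$. The new vector is a metric, and validity follows by skipping $u'$. Apply Lemma 3.1 with $Q=uu'$. Part (b) gives (S2) at the nodes of $U$, where (S1) is inherited. Both conditions hold at $u'$ because $u$ and $u'$ are symmetric.

Let $f$ be an equation. By part (a) and (S3) on $U$, we may assume that $f$ vanishes on $U$. By the choice of $\lambda(u')$, we may also assume that $f(xu')=0$ for $x\in U-u$. Choose $x,y\in U$ with $u$ between them, and insert $u'$ into the edge $xy$ of a tight tour on $U$. The result is tight and avoids $uu'$, so $f_0=0$. A tight tour containing $uu'$ then gives $f(uu')=0$. □

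Theorem 2.1 and Lemmas 3.2 and 1.1 yield part (a) of Theorem 1.1.

THEOREM 3.1. *Every PWB inequality is strong, and hence defines a facet of* STSP($n$).

**4. The extended PWB inequalities.**

DEFINITION 4.1. In a simple PWB inequality, choose integers $m_i\ge1$, with $m_i=1$ whenever $n_i>2$. For each $i$ with $m_i>1$, *clone* the tooth $T_i$ by replacing each of $a_i,b_i$ with $m_i$ copies. Two copies of the same node are at distance 2, and all other distances are inherited. Add $2\sum_i(m_i-1)$ to $c_0$. The result is a *simple extended PWB inequality*, and its zero-liftings are the *extended PWB inequalities*.

This is [10, Definition 4.2]. A cloned tooth has $\eta_i=1$, so each copy is at distance at least 1 from every other node. Hence $c$ is still a metric.

LEMMA 4.1. *The simple extended PWB inequalities are valid.*

PROOF. Call an edge *inner* if it lies in an uncloned tooth, or joins a copy of $a_i$ to a copy of $b_i$. Suppose that the inner edges of a tour split $T_i$ into $p_i$ paths. Then (3) still holds.

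A cloned tooth has $2m_i-p_i$ inner edges in the tour, each crossing every level. For such a tooth put $\mu_i=p_i-1$, and for the others define $\mu_i$ as in Lemma 2.1. Then $\int_0^1\mu_i\le(p_i-1)\eta_i$ for all $i$, and $\nu\ge K-\sum_i\mu_i$, where $K=\sum_i(2m_i-1)$ is odd. The proof of Lemma 2.1 applies with $K$ in place of $k$. □

THEOREM 4.1. *Every extended PWB inequality is strong, and hence defines a facet of* STSP($n$).

PROOF. By Lemma 3.2 it suffices to treat the simple ones. We use induction on $\sum_i(m_i-1)$, regarding $a_i$ and $b_i$ as the first copies. We also prove that, whenever $n_i=2$, each of $a_i,b_i$ is missed by a near-tour of length $c_0-2$. The base case is contained in §2.

Let $V=U\cup\{a',b'\}$, where $a',b'$ are new copies of $a=a_i$ and $b=b_i$. The right-hand side on $U$ is $c_0-2$. Substituting the path $ab'a'$ for $a$, or the path $ba'b'$ for $b$, adds 2 to the length of a cycle on $U$. This gives the required near-tours, and shows that Lemma 3.1 applies to both paths.

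Let $f$ be an equation. As in Lemma 3.2, we may assume that $f$ vanishes on $U$, on $xa'$ for $x\in U-a$, and on $xb'$ for $x\in U-b$. Only $a'b'$, $aa'$, and $bb'$ remain.

- In a tight tour on $U$ containing $ab$, replace this edge by the path $a'bab'$. The result is tight and avoids all three edges, so $f_0=0$.
- Substituting $ab'a'$ for $a$ in a tight tour on $U$ now gives $f(a'b')=0$.
- In a near-tour on $U$ missing $a$, of length $c_0-4$, substitute $baa'b'$ for $b$. The result is a tight tour, so $f(aa')=0$. Symmetrically, $f(bb')=0$.

This proves (S3). Lemma 3.1(b) gives (S2) at the nodes of $U$, except that $a'$ must be attached in $L(a)$ and $b'$ in $L(b)$. The last two tours do this. Condition (S1) is inherited on $U$, and both conditions hold at $a'$ and $b'$ by symmetry. □

**5. Composition of PWB inequalities.** A simple PWB inequality is *regular* if all $n_i$ are equal. Its *path edges* are the edges $u^i_ju^i_{j+1}$, together with $Ya_i$ and $Zb_i$ when these exist. Throughout this section we multiply the inequality by $n_i-1$, so that path edges have length 1. The nodes $Y,Z$ are *odd*, and the others are *even*. Every path edge has an even end.

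DEFINITION 5.1. Glue simple regular PWB inequalities, called *components*, one at a time. At each step, identify a path edge of the new component with a path edge of an earlier one, so that identified nodes have the same parity. Let $c$ be the shortest path metric of the union of the components. Let $c_0$ be the sum of their right-hand sides, less 2 for each gluing. Path edges and parities are inherited. The result is a *simple regular parity PWB-tree inequality*, or a *tree inequality* for short. Its zero-liftings are the *regular parity PWB-tree inequalities*.

Remark 5.1 compares this with the definition by sequential lifting in [10].

The gluings form a tree on the components. Deleting any edge of that tree writes $(c,c_0)$ as the *2-sum* of smaller tree inequalities on sets $V_1$ and $V_2$, which meet in the ends of a path edge $uv$. Their metrics are the restrictions of $c$, and their right-hand sides satisfy $c_0=c_0^1+c_0^2-2$. An edge $xy$ with $x\in V_1\setminus V_2$ and $y\in V_2\setminus V_1$ is *crossing*, and
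$$c(xy)=\min\{c(xu)+c(uy),\ c(xv)+c(vy)\}.\tag{6}$$

For any path edge $uv$, a node $x$ is *on the side of $u$* if $c(xv)=c(xu)+1$.

LEMMA 5.1. *Every tree inequality has the following properties.*

(a) *It is valid.*

(b) *Each even node is missed by a near-tour of length $c_0-2$.*

(c) *For each path edge, every node is on the side of one of its ends, and each side has at least two nodes.*

PROOF. For one component, (a) and (b) were shown in §2. For (c), let $uv=u^i_ju^i_{j+1}$. The two sides consist of the nodes with $t\le t(u)$ and those with $t\ge t(v)$, and by regularity there are no other nodes. For $Ya_i$ or $Zb_i$, the sides are $T_i$ and its complement. Now consider a 2-sum along $uv$, and use induction.

(a) In a tour, replace each crossing edge by two edges as in (6). Split the resulting walk into multigraphs $W_1$ on $V_1$ and $W_2$ on $V_2$. Each connected piece of $W_j$ contains $u$ or $v$, and the four degrees of $u,v$ in $W_1,W_2$ have the same parity. If they are odd, then $W_1+uv$ and $W_2+uv$ are walks. If they are even, then one $W_j$ connects $u$ to $v$ and is a walk, and the other becomes a walk when two copies of $uv$ are added. In both cases the tour has length at least $c_0^1+c_0^2-2$.

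(b) Let $w\in V_1$ be even. Name the ends of $uv$ so that $v$ is even and $w\ne u$. Unite a near-tour on $V_1$ missing $w$ with a near-tour on $V_2$ missing $v$, and shortcut. The length is at most $c_0-2$. It is not smaller, because adding two copies of a path edge at $w$ gives a walk.

(c) If $x\in V_2$ is on the side of $u$, then
$$c(xw)=c(xu)+c(uw)\qquad\text{for all }w\in V_1.\tag{7}$$
So $x$ is on the same side as $u$ of every path edge in $V_1$. The other cases are symmetric. □

We need one more property, related to the walks of [8] that are used in [10, Lemma 5.1]. Here $vx$ is omitted when $x=v$.

(∗) *If $uv$ is a path edge, $v$ is even, and $x$ is on the side of $v$, then some tight walk contains $vx$ and two copies of $uv$.*

LEMMA 5.2. *A single component satisfies* (∗). *If $x$ is odd, the walk can be chosen to contain, in addition to these three edges, any prescribed path edge at $x$.*

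PROOF. By reflection, assume that $v\in T_i$ follows $u$ in the order $Y,u^i_1,\dots,u^i_{n_i},Z$. We describe the walks with $Y$ and $Z$ present; visits to an absent node are skipped.

If $x\in T_i$, go from $Y$ down $T_i$ and back up to $Y$, passing from $x$ to $v$ in one step on the way back. Then traverse the other $k-1$ teeth, alternately from $Y$ to $Z$ and from $Z$ to $Y$.

If $x\notin T_i$, then $u\in T_i$ and $t(x)\ge t(v)>0$. Choose $r\ne i$ with $x\in T_r\cup\{Z\}$. Go from $Y$ down $T_r$, step to $x$ and then to $v$, climb $T_i$ to $a_i$, and descend $T_i$ to $Z$. Then traverse the other $k-2$ teeth, alternately from $Z$ to $Y$ and from $Y$ to $Z$. If $x$ is odd, then $x=Z$, and this walk contains all path edges at $Z$ in addition to $xv$.

Both walks have travel $k+1$ and enter each tooth once, so they are tight. □

THEOREM 5.1. *Every regular parity PWB-tree inequality is strong, and hence defines a facet of* STSP($n$).

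PROOF. By Lemma 3.2 it suffices to treat tree inequalities. We show by induction on the number of components that they are strong and satisfy (∗). Theorem 2.1 and Lemma 5.2 settle the case of one component.

CLAIM 5.1. *Property* (∗) *holds.*

PROOF. Let $u'v'$ be a path edge of a component $\mathcal P$, with $v'$ even, and let $x$ be on the side of $v'$. Suppose that some leaf component other than $\mathcal P$ can be removed without losing $x$. Apply induction to the rest, and add a near-tour of the leaf that misses an even end of its gluing edge. This gives the required walk.

Otherwise $\mathcal P$ is a leaf that does not contain $x$. Let $V_1$ be its node set, and name the gluing edge $uv$ so that $x$ is on the side of $u$. By (7), $u$ is on the side of $v'$, and $c(v'x)=c(v'u)+c(ux)$. Lemma 5.2 gives a tight walk $W_1$ on $V_1$ containing $v'u$, two copies of $u'v'$, and also $uv$ if $u$ is odd.

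If $u$ is even, induction gives a tight walk $W_2$ on $V_2$ containing $ux$ and two copies of $uv$. Take
$$W=(W_1-v'u)+(W_2-ux-2\,uv)+v'x.$$
If $u$ is odd, let $W_2$ be a tight tour on $V_2$ containing $xv$, and take
$$W=(W_1-v'u-uv)+(W_2-xv)+v'x.$$
In both cases $W$ has even degrees and length $c_0$, and contains the required edges. One of its two brackets is a walk less at most one edge, and so is connected on its $V_j$. Every connected piece of the other bracket contains $u$, $v$, or an end of $v'x$. So $W$ is connected. □

Now fix any expression of $(c,c_0)$ as a 2-sum along a path edge $uv$. From here on, sides refer to $uv$.

CLAIM 5.2. *A crossing edge $xy$ with both ends on the same side is the only crossing edge of some tight tour.*

PROOF. Say that $x\in V_1$ and $y\in V_2$ are on the side of $u$; parity plays no role here. Take tight tours $H_1\ni xv$ on $V_1$ and $H_2\ni yv$ on $V_2$. The walk
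$$(H_1-xv)+(H_2-yv)+xy\tag{8}$$
has length $c_0$. It visits $u$ twice, once with both neighbors in $V_1$ and once with both in $V_2$. It visits every other node once. Skipping either visit to $u$ gives the required tour. □

CLAIM 5.3. *A crossing edge $xy$ with ends on opposite sides lies in a tight tour in which any other crossing edge has both ends on the same side.*

PROOF. By symmetry, assume that $v$ is even, that $x\in V_1$ is on the side of $v$, and that $y\in V_2$ is on the side of $u$. Take a tight walk on $V_1$ as in (∗), and delete the two copies of $uv$. What remains is too short to be a walk, so it has two connected pieces. Shortcut them to cycles $C_u$ through $u$ and $C_v$ through $vx$. Either cycle may be a doubled edge, and $C_u$ may be a single node. The walk $C_u+C_v+2\,uv$ is tight on $V_1$.

Let $H_2\ni yv$ be a tight tour on $V_2$. Since $c(xy)=c(xv)+c(vy)$, the walk
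$$(H_2-yv)+yx+(C_v-vx)+C_u\tag{9}$$
is tight. If $C_u$ is a single node, it is the required tour.

Otherwise, let $s$ be a neighbor of $u$ in $C_u$. It is on the side of $u$, since otherwise replacing $su$ and $uv$ by $sv$ would shorten $C_u+C_v+2\,uv$. Some neighbor $s'$ of $u$ in $H_2$ is also on the side of $u$. Indeed, if both neighbors were on the side of $v$, skipping $u$ would save at least 2, and $u$ could be reinserted into $yv$ at no cost. Replacing $su$ and $us'$ by $ss'$ in (9) gives the required tour. □

END OF PROOF OF THEOREM 5.1. Say that $v$ is even. Let $N$ be a near-tour on $V_2$ missing $v$, of length $c_0^2-2$, and let $uq$ be one of its edges. By the triangle inequality, Lemma 3.1 applies with $U=V_1$ and $Q=N-uq$. It applies in the same way with $U=V_2$. Thus an equation $f$ has the form
$$f(xy)=\pi_jc(xy)+\lambda_j(x)+\lambda_j(y)\qquad\text{on }V_j,\quad j=1,2.$$

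By Lemma 5.1(c), there is a crossing edge with both ends on the side of $u$. The two tours obtained from (8) are both tight. So the two visits to $u$ have insertion cost 0 under $c$, and equal insertion costs under $f$. This says that $\lambda_1(u)=\lambda_2(u)$. Likewise $\lambda_1(v)=\lambda_2(v)$, and evaluating $f(uv)$ gives $\pi_1=\pi_2$.

We may therefore assume that $f$ vanishes on all noncrossing edges. If $H_1$ and $H_2$ are tight tours on $V_1$ and $V_2$ containing $uv$, then $H_1+H_2-2\,uv$ is a tight tour without crossing edges. So $f_0=0$. Claim 5.2 and then Claim 5.3 give $f=0$, which proves (S3).

By Lemma 3.1(b), the set $V_j-w$ lies in one component of $L(w)$ for each $w\in V_j$. This proves (S2) for $w\in\{u,v\}$. For any other $w$, Claim 5.2 attaches to this component the remaining nodes on the same side as $w$, and Claim 5.3 then attaches the rest. Finally, (S1) is inherited. □

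REMARK 5.1. In [10], the crossing coefficients are defined by sequential lifting with respect to walks, and formula (6) is quoted from [8]. That formula also follows from our proof. The coefficients (6) give a valid inequality, and each crossing edge occurs once, as the only crossing edge, in a tight walk (8) or (9). So every lifting order produces (6).

**6. Conclusions.** Theorems 3.1, 4.1, and 5.1 together prove Theorem 1.1. For the PWB inequalities, the facet property comes down to identity (4), the tours $H(x,y)$, and the substitution of a path for a node. The same substitution drives cloning and composition. Our treatment of composition uses regularity in Lemma 5.1(c) and matching parities in Claim 5.3; we make no claim about 2-sums without these assumptions.

## References

[1] Cornuéjols, G., J. Fonlupt, D. Naddef. 1985. The traveling salesman problem on a graph and some related integer polyhedra. *Math. Programming* **33** 1–27.

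[2] Fleischmann, B. 1988. A new class of cutting planes for the symmetric travelling salesman problem. *Math. Programming* **40** 225–246.

[3] Goemans, M. X. 1995. Worst-case comparison of valid inequalities for the TSP. *Math. Programming* **69** 335–349.

[4] Grötschel, M., M. W. Padberg. 1979. On the symmetric travelling salesman problem I: Inequalities; II: Lifting theorems and facets. *Math. Programming* **16** 265–280, 281–302.

[5] Grötschel, M., W. R. Pulleyblank. 1986. Clique tree inequalities and the symmetric travelling salesman problem. *Math. Oper. Res.* **11** 537–569.

[6] Maurras, J. F., V. H. Nguyen. 2003. A procedure of facet composition for the symmetric traveling salesman polytope. *Combinatorial Optimization—Eureka, You Shrink! Lecture Notes in Computer Science*, Vol. 2570. Springer, Berlin.

[7] Naddef, D., Y. Pochet. 2001. The symmetric traveling salesman polytope revisited. *Math. Oper. Res.* **26** 700–722.

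[8] Naddef, D., G. Rinaldi. 1991. The symmetric traveling salesman polytope and its graphical relaxation: Composition of valid inequalities. *Math. Programming* **51** 359–400.

[9] Naddef, D., G. Rinaldi. 1993. The graphical relaxation: A new framework for the symmetric traveling salesman polytope. *Math. Programming* **58** 53–88.

[10] Naddef, D., G. Rinaldi. 2007. The symmetric traveling salesman polytope: New facets from the graphical relaxation. *Math. Oper. Res.* **32** 233–256.

[11] Naddef, D., S. Thienel. 2002. Efficient separation routines for the symmetric traveling salesman problem. II: Separating multihandle inequalities. *Math. Programming* **92** 257–283.

[12] Naddef, D., E. Wild. 2003. The domino inequalities: Facets for the symmetric traveling salesman polytope. *Math. Programming* **98** 223–251.

[13] Padberg, M. W., S. Hong. 1980. On the symmetric travelling salesman problem: A computational study. *Math. Programming Stud.* **12** 78–107.

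[14] Queyranne, M., Y. Wang. 1993. Hamiltonian path and symmetric travelling salesman polytopes. *Math. Programming* **58** 89–110.

[15] Queyranne, M., Y. Wang. 1995. Symmetric inequalities and their composition for asymmetric travelling salesman polytopes. *Math. Oper. Res.* **20** 838–863.
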